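# How well can the estimation error be estimated?

Claude

*Autonomous unpublished manuscript*

In empirical risk minimization one would like to bound the estimation error using only the data. The note [1] describes a nonlocal bound of this kind, points to local ones, and shows that the $\ell_1$ penalty can do without them (see also [2]). We ask how small such a bound can be. It has to be valid for all distributions in a given model, and we measure its size at one distribution $P_0$.

Our main result answers this for every class of losses and every model whose densities with respect to $P_0$ are uniformly bounded. Up to a constant factor in the sample size, the best bound equals a second moment modulus (Theorem 3). We then compare this modulus with the usual complexities.

- For bounded losses and a rich enough model, every bound pays at least the fourth root of the local entropy, where Rademacher bounds pay the square root (Theorem 6).
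- A power of the complexity is saved when the relevant norm has finite cotype (Theorem 7).
- For linear losses on a Banach space, at centered distributions, finite cotype is also necessary for a saving (Theorem 8).

The optimal bound is designed for $P_0$. We do not claim that it can be computed efficiently, or that one statistic is optimal at all $P_0$ at once.

We use the following setting. The observations $X_1,X_2,\dots$ are independent with distribution $P$ on $\mathcal X$, and $P$ belongs to a model $\mathcal P$. Each $f$ in a class $\mathcal F$ has a loss $\gamma_f:\mathcal X\to\mathbb R$. The estimation error of $f$ is

$$V(P,f)=P\gamma_f-\inf_{g\in\mathcal F}P\gamma_g .$$

For now $f$ is fixed, for instance because it was fitted on other data. Lemma 4 treats estimators fitted on the same data.

Fix $P_0\in\mathcal P$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(P_0)$. We assume that the losses and the functions

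$$\theta_P=\frac{dP}{dP_0}-1,\qquad P\in\mathcal P,$$

are in $L_2(P_0)$. Note that $P\theta_Q=\langle\theta_P,\theta_Q\rangle$. Where $f^*$ appears, it is a minimizer of $P_0\gamma_f$ over $\mathcal F$, assumed to exist. The letters $c,C$ denote positive universal constants.

Fix $t\ge1$ and put $\epsilon=e^{-4t}$. A statistic $\hat U$ of $n$ observations is *honest* for $f$ if

$$P^n\big(V(P,f)\le\hat U\big)\ge1-\epsilon\qquad\text{for all }P\in\mathcal P .$$

The quantity of interest is

$$U_n(f)=\inf\big\{u:\ P_0^n(\hat U>u)\le\epsilon\text{ for some honest }\hat U\big\}.$$

Local Rademacher complexities provide honest bounds [3], [4]. Examples in [5] show that bounds based on the sample cannot always follow the true error. A related problem is to verify a learner who supplies untrusted advice, here the guess $P_0$. This is much cheaper than learning for some classes and nearly as expensive for others [6]. In the worst case over distributions, the number of observations needed is at least of the order of the square root of the VC dimension [7]. Sharp results at a given $P_0$ are known for particular testing problems, such as total variation on a finite set [8], [9]. We know of no characterization for a general class and distribution.

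A *prior* will mean a finitely supported probability measure $\pi$ on $\mathcal P$. Put

$$M_n(\pi)=\sum_{P,Q}\pi(P)\pi(Q)\exp\big(n\langle\theta_P,\theta_Q\rangle\big),$$

and call $\pi$ *hidden* if $M_n(\pi)\le e^t$. The *second moment modulus* is

$$\omega_n(f)=\sup_{\pi\text{ hidden}}\ \min_{P\in\operatorname{supp}\pi}V(P,f).$$

The first lemma is the classical second moment method [10].

**Elementary lemma 1.** *If $P^n(V(P,f)\le\hat U)\ge1/2$ for all $P\in\mathcal P$, then*

$$P_0^n\big(\hat U\ge\omega_n(f)\big)\ge e^{-t}/4>3\epsilon .$$

*In particular, $U_n(f)\ge\omega_n(f)$.*

*Proof.* Let $v<\omega_n(f)$, and take a hidden $\pi$ with $V(P,f)>v$ on its support. The mixture $\sum\pi(P)P^n$ gives probability at least $1/2$ to $\{\hat U\ge v\}$. Its density with respect to $P_0^n$ has second moment

$$\sum\pi(P)\pi(Q)\big(1+\langle\theta_P,\theta_Q\rangle\big)^n\le e^t .$$

By Cauchy–Schwarz, $P_0^n(\hat U\ge v)\ge e^{-t}/4$. Let $v\uparrow\omega_n(f)$. ∎

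For linear functionals on convex models, two-point bounds of this type are known to be sharp in wide generality [11], [12]. The estimation error is not linear, and mixtures are needed. A converse then has to rule out that a large second moment is caused only by samples that are almost never observed.

The next lemma does this. It shows that the second moment of a mixture likelihood ratio, taken at a larger sample size, controls its *lower* tail. The proof adapts two ideas from statistical mechanics. One is to bound the decay of a partition function by the accumulated overlaps [13]. The other is to bound the overlap by coupling two replicas [14].

**Lemma 2.** *Let $\nu$ be a probability measure on a finite set of bounded functions $u\ge-1/2$ with $Pu=0$. Suppose that*

$$\sum_{u,u'}\nu(u)\nu(u')\exp\big(9N(Puu')_+\big)\le e^T .$$

*Then for all $y>0$, with $P^N$-probability at least $1-2e^{-y}$,*

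$$\log\sum_u\nu(u)\prod_{i=1}^N\big(1+u(X_i)\big)\ge-\frac{T+5y}{2}.$$

*Proof.* For $0\le j\le N$ define

$$\mu_j(u)=\nu(u)\prod_{i\le j}(1+u(X_i)),\qquad L_j=\sum_u\mu_j(u),\qquad \bar u_j=\frac1{L_j}\sum_u\mu_j(u)\,u,$$

and let $s_j=P\bar u_j^2$. Then $L_{j+1}=L_j(1+\bar u_j(X_{j+1}))$, with $P\bar u_j=0$ and $\bar u_j\ge-1/2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,

$$S_j=L_j^{-1}\exp\Big(-2\sum_{i<j}s_i\Big)$$

is a positive supermartingale with $S_0=1$. Since $P(1+u)(1+u')=1+Puu'$,

$$W_j=\sum_{u,u'}\mu_j(u)\mu_j(u')\exp\big((9N-j)(Puu')_+\big)$$

is a positive supermartingale too, with $W_0\le e^T$. Jensen's inequality gives $W_j\ge L_j^2\exp(8Ns_j)$.

By the maximal inequality, with probability at least $1-2e^{-y}$ we have $S_j\le e^y$ and $W_j\le e^{T+y}$ for all $j\le N$. On this event, let $\Delta=\max_{j\le N}(-\log L_j)$. The bound on $W_j$ gives $8Ns_j\le T+y+2\Delta$ for every $j$. The bound on $S_j$ then gives

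$$\Delta\le y+(T+y+2\Delta)/4 .$$

Hence $\Delta\le(T+5y)/2$. ∎

**Density condition.** For some integer $B\ge2$, we have $dP/dP_0\le B$ for all $P\in\mathcal P$.

This holds when the densities in the model are bounded above and the density of $P_0$ is bounded below. It also holds in classification with known design distribution and arbitrary regression function, provided that under $P_0$ both labels have conditional probability at least $1/B$.

**Theorem 3.** *Assume the density condition, and let $N=90000\,Bn$. Then for every class $\mathcal F$ and every $f\in\mathcal F$,*

$$U_N(f)\le\omega_n(f)\le U_n(f).$$

*Proof.* Only the first inequality remains to be shown. Let

$$A=\{P\in\mathcal P:\ V(P,f)>\omega_n(f)\}.$$

If $A$ is empty, the constant $\omega_n(f)$ is honest. Otherwise, let $e^m$ be the infimum of $M_n(\pi)$ over priors on $A$. None of these priors is hidden, so $m\ge t\ge1$.

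*Step 1: choice of a prior.* For $0<s<1$, take $\pi$ on $A$ with $M_n(\pi)\le e^m+s^2$. For any $P\in A$, comparison with the prior $(1-s)\pi+s\delta_P$ gives

$$e^m\le(1-s)^2e^m+s^2+2s\sum_Q\pi(Q)e^{nP\theta_Q}+s^2e^{nB}.$$

The sum over $Q$ is therefore at least $(1-s/2)e^m-s(1+e^{nB})/2$. Taking $s$ small, we obtain one prior $\pi$ with

$$M_n(\pi)\le e^{2m},\qquad \sum_Q\pi(Q)e^{nP\theta_Q}\ge e^{3m/4}\quad\text{for all }P\in A. \tag{1}$$

*Step 2: the bound.* Put $a=1/(900B)$, so that $aN=100n$ and $9Na^2=n/B$. Define

$$L=\sum_Q\pi(Q)\prod_{i=1}^N\big(1+a\theta_Q(X_i)\big).$$

Let $\hat U=\omega_n(f)$ if $L<e^{4m}$, and $\hat U=\infty$ otherwise. Under $P_0$ the mean of $L$ is one, so $P_0^N(\hat U>\omega_n(f))\le\epsilon$. If $P\notin A$, then $V(P,f)\le\hat U$ always. It remains to show that $P^N(L\ge e^{4m})\ge1-\epsilon$ for each $P\in A$. Fix such a $P$.

*Step 3: restriction of the prior.* There is a $z\ge m/2$ for which the set $S=\{Q:nP\theta_Q\ge z\}$ has $\pi(S)\ge e^{-3z}$. Otherwise we would have

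$$\sum_Q\pi(Q)e^{nP\theta_Q}\le e^{m/2}+\int_{m/2}^\infty e^{-2z}\,dz=e^{m/2}+\tfrac12e^{-m}<e^{3m/4},$$

contrary to (1). Let $\nu=\pi(\cdot\mid S)$, and for $Q\in S$ put

$$u_Q=\frac{a(\theta_Q-P\theta_Q)}{1+aP\theta_Q}.$$

Then $Pu_Q=0$, $|u_Q|\le aB\le1/2$, and $1+a\theta_Q=(1+aP\theta_Q)(1+u_Q)$. As $az/n\le aB\le1$, we also have $N\log(1+az/n)\ge50z$. Dropping the terms of $L$ outside $S$ gives

$$\log L\ge47z+\log\sum_Q\nu(Q)\prod_{i=1}^N\big(1+u_Q(X_i)\big). \tag{2}$$

*Step 4: the second moment under $P$.* For every integer $k\ge1$,

$$\sum_{Q,Q'}\pi(Q)\pi(Q')(P\theta_Q\theta_{Q'})^k=\int\Big(\sum_Q\pi(Q)\prod_{i=1}^k\theta_Q(x_i)\Big)^2dP^k. \tag{3}$$

By the density condition, this is at most $B^k$ times the same expression with $P_0$ in place of $P$. Summing the exponential series, we get

$$\sum_{Q,Q'}\pi(Q)\pi(Q')\exp\Big(\frac nB\,P\theta_Q\theta_{Q'}\Big)\le M_n(\pi)\le e^{2m}.$$

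On $S$ the means $P\theta_Q$ are positive, so $(Pu_Qu_{Q'})_+\le a^2(P\theta_Q\theta_{Q'})_+$. Moreover $\nu\le e^{3z}\pi$. Therefore

$$\sum_{Q,Q'}\nu(Q)\nu(Q')\exp\big(9N(Pu_Qu_{Q'})_+\big)\le1+e^{6z+2m}\le e^{12z}.$$

Apply Lemma 2 with $T=12z$ and $y=10z$. By (2), $\log L\ge47z-31z\ge8m$, except with probability $2e^{-10z}\le2e^{-5m}\le\epsilon$. ∎

The proof uses no property of the function $V(\cdot,f)$. It therefore also applies to testing $P_0$ against an *arbitrary* set $A$ of alternatives with densities at most $B$. If $A$ carries a hidden prior, no test on $n$ observations has both errors at most $\epsilon$. If it does not, a test on $N$ observations achieves this. So for such problems the second moment method always gives the right sample size, up to a factor $CB$.

The construction can be used in somewhat wider ways.

- The minimum of several honest bounds is honest, with the error probabilities added. One may thus combine bounds designed for several $P_0$ with a local Rademacher bound.
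- If $N\|\theta_P\|_2^2\le t$, then $P^N(\hat U>\omega_n(f))\le e^{-3t/2}$, by Cauchy–Schwarz. So the guess $P_0$ need not be exact.
- Suppose $\mathcal X$ is finite and $nP_0\{x\}\ge t+\log|\mathcal X|$ for all $x$. Construct $\hat U$ for the model $\{P\le2P_0\}$, and also set $\hat U=\infty$ if some empirical frequency exceeds $3P_0\{x\}/2$. By Chernoff's inequality, this bound is honest over *all* distributions on $\mathcal X$. It exceeds $\omega_n(f)$ with $P_0$-probability at most $2\epsilon$.

For lower bounds, the model must not be too small. A lower bound for one model holds as well for every larger model.

**Richness condition.** The model $\mathcal P$ contains every distribution $P\le2P_0$. These are the $(1+\theta)P_0$ with $|\theta|\le1$ and $P_0\theta=0$.

We first show that one cannot improve much on $\omega_n(f^*)$ by choosing the estimator and its bound together. This covers empirical risk minimizers, with or without a penalty.

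**Lemma 4.** *Assume the density and richness conditions, and let $0\le\gamma_f\le1$ for all $f$. Let $\hat f\in\mathcal F$ and $\hat U$ be computed from the same $n$ observations. Suppose that $P^n(V(P,\hat f)\le\hat U)\ge1-\epsilon$ for all $P\in\mathcal P$, and that $P_0^n(\hat U>u)\le\epsilon$. Then*

$$\omega_{2n}(f^*)\le C\sqrt B\,(u+t/n).$$

*Proof.* Clearly $u\ge0$. Put $d_g=\gamma_{f^*}-\gamma_g$, and let $\rho_g^2$ be its variance under $P_0$. We claim that

$$V(P_0,g)\le u\quad\Longrightarrow\quad\rho_g\sqrt{t/n}\le5(u+t/n). \tag{4}$$

We may assume $\rho_g>0$. Let $s=\min\{1/4,\sqrt{t/(2n)}/\rho_g\}$, $\theta=s(d_g-P_0d_g)$ and $P_\pm=(1\pm\theta)P_0$. For every $h\in\mathcal F$,

$$V(P_+,h)+V(P_-,h)\ge2P_0(\gamma_h-\gamma_{f^*})+P_+d_g\ge s\rho_g^2-u .$$

Suppose that $s\rho_g^2>3u$. Then $\{\hat U\le u\}$ is covered by the two events $\{\hat U<V(P_\pm,\hat f)\}$. Since $|\theta|\le1/2$, we have $P_0(1\pm\theta)^{-1}\le1+2\|\theta\|_2^2\le1+t/n$. By Cauchy–Schwarz, each of the two events has $P_0^n$-probability at most $\sqrt{\epsilon e^t}<1/4$. This contradicts $P_0^n(\hat U\le u)\ge1-\epsilon$. Hence $s\rho_g^2\le3u$, which gives (4) if $s<1/4$. If $s=1/4$, then $\rho_g\le\sqrt{8t/n}$, and (4) holds too.

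Let $P_n'$ be the empirical distribution of $n$ further observations, and put

$$\hat U'=\hat U+P_n'd_{\hat f}+2\rho_{\hat f}\sqrt{B/n}.$$

We have $V(P,f^*)=V(P,\hat f)+Pd_{\hat f}$, and the variance of $d_g$ under $P$ is at most $B\rho_g^2$. By Chebyshev's inequality, $V(P,f^*)\le\hat U'$ with probability at least $3/4-\epsilon\ge1/2$.

Under $P_0$, with probability at least $1-3\epsilon$, we have $V(P_0,\hat f)\le\hat U\le u$ and

$$P_n'd_{\hat f}\le C\big(\rho_{\hat f}\sqrt{t/n}+t/n\big).$$

The last bound follows from Bernstein's inequality and $P_0d_g\le0$. On this event, (4) gives $\hat U'\le C\sqrt B(u+t/n)$. By Elementary lemma 1, the event meets $\{\hat U'\ge\omega_{2n}(f^*)\}$. ∎

We next study the size of the modulus. For lower bounds it is enough to find a hidden prior that has a large effect on average.

**Elementary lemma 5.** *Assume the richness condition. Let $\Psi$ be a positively homogeneous function on $L_2(P_0)$. Let $\pi$ be a hidden prior on $\{P\le2P_0\}$ with $\sum\pi(P)\Psi(\theta_P)\ge b>0$. Then there is a hidden prior with $\Psi(\theta_P)\ge b/4$ on its whole support.*

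*Proof.* For some integer $k\ge0$, the set $\{\Psi(\theta_P)\ge2^kb/4\}$ has mass at least $4^{-k}$. Otherwise the mean of $\Psi$ would be at most $b/4+\sum_{k\ge0}2^{-k}b/4<b$. Condition $\pi$ on this set, and replace each $\theta_P$ by $2^{-k}\theta_P$. By Jensen's inequality, the new prior has

$$\log M_n\le4^{-k}(t+k\log16)\le t .\qquad∎$$

The following theorem is a minoration of Sudakov type for honest bounds. It needs no structure beyond a packing.

**Theorem 6.** *Assume the richness condition, and let $0\le\gamma_f\le1$ for all $f$. Suppose that $f_1,\dots,f_M\in\mathcal F$ satisfy*

$$V(P_0,f_j)\le\delta,\qquad \operatorname{Var}_{P_0}(\gamma_{f_j}-\gamma_{f_k})\ge r^2>0\quad(j\ne k),$$

*and that $D=\log M\ge t$. Then for every $f\in\mathcal F$,*

$$U_n(f)\ge\omega_n(f)\ge c\min\Big\{\frac{r\,(Dt)^{1/4}}{\sqrt n},\ r^2\Big\}-\delta .$$

*Proof.* Let $\ell=\lceil\max\{n\sqrt{D/t},\,64D/r^2\}\rceil$. Take an auxiliary sample $Z=(Z_1,\dots,Z_\ell)$ from $P_0$ and an independent Rademacher sequence $\sigma$. Put $h_j=P_0\gamma_{f_j}-\gamma_{f_j}$ and

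$$T_j=\frac1\ell\sum_{i=1}^\ell\sigma_ih_j(Z_i).$$

*Step 1: a good index that is independent of $Z$.* Given $Z$, couple $\sigma$ with a uniform index $J\in\{1,\dots,M\}$ so as to maximize $\mathbb E[T_J\mid Z]$. This is a linear program over a fixed polytope, so an optimal vertex can be chosen measurably. By construction, $J$ is independent of $Z$. By duality,

$$\mathbb E[T_J\mid Z]=\min_{b\in\mathbb R^M}\Big\{\mathbb E_\sigma\max_j(T_j-b_j)+\bar b\Big\},\qquad\bar b=\frac1M\sum_jb_j .$$

Add a constant to a minimizing $b$ so that the first term vanishes. Then all $b_j\ge0$, because $\mathbb E_\sigma T_j=0$. The set $I=\{j:b_j\le2\bar b\}$ has at least $\lceil M/2\rceil\ge\sqrt M$ elements, and

$$\mathbb E[T_J\mid Z]=\bar b\ge\tfrac12\,\mathbb E_\sigma\max_{j\in I}T_j\ge0 .$$

We have $(h_j-h_k)^2\le4$. By Chernoff's inequality, with probability at least $1-\frac12M^2e^{-\ell r^2/32}\ge\frac12$,

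$$\sum_i(h_j-h_k)^2(Z_i)\ge\ell r^2/2\qquad\text{for all }j\ne k.$$

We use Talagrand's minoration for Rademacher sums [15, Chapter 5]: if vectors $x_j\in[-1,1]^\ell$, $j\in I$, have mutual Euclidean distances at least $a$, then

$$\mathbb E\max_{j\in I}\sum_i\sigma_ix_{ji}\ge c\min\{a\sqrt{\log|I|},\,a^2\}.$$

Since $\sqrt{D/\ell}\le r$, it follows that $\mathbb ET_J\ge cr\sqrt{D/\ell}$.

*Step 2: the prior.* Define

$$\varphi_j(x)=\frac1\ell\sum_i\mathbb E[\sigma_i\mid Z_i=x,\,J=j],\qquad\theta_j=\frac{\varphi_j-P_0\varphi_j}{2}.$$

Then $|\theta_j|\le1$ and $P_0\theta_j=0$. As $J$ is independent of $Z$, every bounded $g$ with $P_0g=0$ satisfies

$$2\ell\langle\theta_j,g\rangle=\mathbb E\Big[\sum_i\sigma_ig(Z_i)\,\Big|\,J=j\Big]. \tag{5}$$

If also $|g|\le1$, Jensen's inequality yields

$$\frac1M\sum_j\exp\big(2\ell\langle\theta_j,g\rangle\big)\le(P_0\cosh g)^\ell\le\exp(\ell\|g\|_2^2).$$

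Taking $g=\theta_k$ and keeping only the term $j=k$ shows that $\ell\|\theta_k\|_2^2\le D$. Taking $g=n\theta_k/(2\ell)$ then gives

$$\frac1M\sum_j\exp\big(n\langle\theta_j,\theta_k\rangle\big)\le\exp\Big(\frac{n^2D}{4\ell^2}\Big)\le e^t .$$

So the law of $(1+\theta_J)P_0$ is a hidden prior.

*Step 3: its effect.* Let $\Psi(\theta)=\max_j\langle\theta,\gamma_f-\gamma_{f_j}\rangle$. By (5), $\mathbb E\langle\theta_J,\gamma_f\rangle=0$ and $\mathbb E\langle\theta_J,h_J\rangle=\mathbb ET_J/2$. Thus $\mathbb E\Psi(\theta_J)\ge cr\sqrt{D/\ell}$. Also $V(P,f)\ge\Psi(\theta_P)-\delta$ for all $P\in\mathcal P$. Elementary lemma 5 and the choice of $\ell$ complete the proof. ∎

Whether one can go below the square root of the complexity depends on the geometry of the class. Let $\|\cdot\|$ be a seminorm on $L_2(P_0)$, and put

$$\tau=\sup_{\|\theta\|_2\le1}\|\theta\|,\qquad w=\sup\mathbb E\|\Gamma\| .$$

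The second supremum is over standard Gaussian vectors $\Gamma$ in finite-dimensional subspaces of $L_2(P_0)$. We assume $0<\tau<\infty$ and $w<\infty$. The ratio $(w/\tau)^2$ plays the part of a dimension.

**Cotype condition.** For some $2\le q<\infty$ and $K<\infty$, all finite sequences $\theta_1,\dots,\theta_k$ satisfy

$$\Big(\sum_i\|\theta_i\|^q\Big)^{1/q}\le K\,\mathbb E\Big\|\sum_i\sigma_i\theta_i\Big\| .$$

Hilbert norms and $\ell_1$ norms satisfy this with $q=2$ and a universal $K$.

**Theorem 7.** *Assume the cotype condition. Let $s=\tau\sqrt{2t}$ and*

$$\rho=2K\,s^{1/q}(w+s)^{1-1/q}.$$

*Then*

$$\omega_n(f)\le\sup\big\{V(P,f):\ P\in\mathcal P,\ \|\theta_P\|\le\rho/\sqrt n\big\}.$$

*Under the density condition, the right side also bounds $U_N(f)$.*

*Proof.* Let $\pi$ be hidden, and let $\Theta=\sqrt n\,\theta_P$ with $P$ drawn from $\pi$. Let $\Gamma$ be an independent standard Gaussian vector in the span of the values of $\Theta$. The density of the law of $\Gamma+\Theta$ with respect to that of $\Gamma$ has second moment $M_n(\pi)\le e^t$. Its relative entropy is therefore at most $t$. The same holds for $\Gamma-\Theta$.

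For a $\tau$-Lipschitz function $\phi$, Gaussian concentration gives $\log\mathbb Ee^{\lambda(\phi(\Gamma)-\mathbb E\phi(\Gamma))}\le\lambda^2\tau^2/2$. By the entropy inequality,

$$\mathbb E\phi(\Gamma\pm\Theta)-\mathbb E\phi(\Gamma)\le\inf_{\lambda>0}\Big(\frac t\lambda+\frac{\lambda\tau^2}2\Big)=s .$$

Take independent copies $\Theta_1,\dots,\Theta_k$ and independent signs $\sigma_i$. Apply the last inequality $k$ times, each time conditionally on the signs and the other copies. With Jensen's inequality, this gives

$$\mathbb E\Big\|\sum_i\sigma_i\Theta_i\Big\|\le\mathbb E\Big\|\Gamma+\sum_i\sigma_i\Theta_i\Big\|\le w+ks .$$

By the cotype condition, the left side is at least $K^{-1}k^{1/q}\sqrt n\min_{P\in\operatorname{supp}\pi}\|\theta_P\|$. Choose $k=\lfloor w/s\rfloor+1$. Then some $P$ in the support of $\pi$ has

$$\sqrt n\,\|\theta_P\|\le2Ks\,k^{1-1/q}\le\rho .\qquad∎$$

To compare with local Rademacher bounds, take $v>0$ and

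$$\|\theta\|=\sup_{g\in\mathcal F}\frac{|\langle\theta,\gamma_g-\gamma_{f^*}\rangle|}{v+V(P_0,g)} .$$

Then $\|\theta_P\|\le1$ implies $V(P,f)\le2V(P_0,f)+2v$. If this seminorm satisfies the cotype condition, we obtain $\omega_n(f)\le2V(P_0,f)+2v$ as soon as $\sqrt n\ge\rho$. The usual fixed point condition, in its Gaussian form, asks for $\sqrt n$ of order $w+s$.

Here are three examples, all with $t=1$.

*Convex loss with a margin condition.* Let $\mathcal F$ be a $d$-dimensional linear space of bounded functions. Let $\gamma_f(x,y)=\gamma(f(x),y)$, with $\gamma$ convex, differentiable and 1-Lipschitz in its first argument. Take $\mathcal P=\{P_0/B\le P\le BP_0\}$. Suppose that $V(P_0,g)\ge G(\|g-f^*\|_2)$ for all $g\in\mathcal F$, where $G$ is convex with $G(0)=0$ and has convex conjugate $H$.

Put $\xi=\gamma'(f^*(x),y)$ and

$$\|\theta\|=\sup\{\langle\theta,\xi h\rangle:\ h\in\mathcal F,\ \|h\|_2\le1\}.$$

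This is a Hilbert seminorm with $\tau\le1$ and $w\le\sqrt d$. We have $P_0\xi h=0$ for $h\in\mathcal F$. The remainder $\gamma_g-\gamma_{f^*}-\xi(g-f^*)$ is nonnegative and has $P_0$-mean $V(P_0,g)$. Young's inequality then gives

$$-\frac{H(B\|\theta_P\|)}{B}\le P(\gamma_g-\gamma_{f^*})\le2B\,V(P_0,g)+\frac{H(B\|\theta_P\|)}{B}.$$

Hence

$$U_N(f)\le2B\,V(P_0,f)+H\Big(\frac{CB\,d^{1/4}}{\sqrt n}\Big).$$

The last term has the form of the estimation error bound in [1, Lemma 3], with the dimension replaced by its square root.

*Histogram classifiers.* Let $P_0$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, with $d\ge8$, and let $\mathcal P=\{P\le2P_0\}$. Let $\mathcal F$ consist of all classifiers, with the 0–1 loss. Then $V(P,f)\le\|\theta_P\|$ for

$$\|\theta\|=\sum_j|\langle\theta,y1_{\{x=j\}}\rangle|,$$

and $\tau=1$, $w\le\sqrt d$. There are at least $e^{d/8}$ classifiers that differ pairwise on at least $d/4$ points. Theorems 6 and 7 show that $\omega_n(f)$ is of order $d^{1/4}/\sqrt n$ for $n\ge\sqrt d$, in agreement with [8]. So the exponent in Theorem 6 is sharp.

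*Half-spaces.* Now let $x$ be standard Gaussian in $\mathbb R^d$, with an independent fair label $y$, and again let $\mathcal P=\{P\le2P_0\}$. Let $\mathcal F$ consist of the classifiers $\operatorname{sign}(\alpha\cdot x)$, with the 0–1 loss. The VC dimension is again $d$, but for $n\ge d$ and every $f\in\mathcal F$,

$$\omega_n(f)\ge\tfrac1{12}\sqrt{d/n}.$$

So here the order of the nonlocal Rademacher bound cannot be improved, although the true estimation error is zero.

To prove this, let $\varphi(z)=\operatorname{sign}z$ for $|z|\le\sqrt{2\log2}$, and $\varphi(z)=-\operatorname{sign}z$ otherwise. For standard normal $Z$, we have $\mathbb E\varphi(Z)=\mathbb EZ\varphi(Z)=0$ and $\mathbb E\varphi(Z)\operatorname{sign}Z>1/2$. Put $\theta_\alpha=ay\varphi(\alpha\cdot x)$, with $a^2=d/(8n)$ and $\alpha$ uniform on $\{\pm d^{-1/2}\}^d$. The Hermite expansion gives

$$\langle\theta_\alpha,\theta_{\alpha'}\rangle\le a^2(\alpha\cdot\alpha')^2 .$$

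For independent $\alpha,\alpha'$, comparison of even moments with those of $Z$ gives $\mathbb E\exp(d(\alpha\cdot\alpha')^2/4)\le\sqrt2$. Condition on $P_0[\varphi(\alpha\cdot x)f(x)]\le0$, which has probability at least $1/2$ by symmetry. The resulting prior has $M_n\le(4\sqrt2)^{1/2}<e$, and $V(P,f)\ge a/4$ on its support. This proves the claim.

We end by showing that, for linear losses, cotype is exactly what decides whether the nonlocal bound can be improved. Let $E$ be an infinite-dimensional real Banach space. Let $\mathcal X=E$, let $\mathcal F$ be the unit ball of the dual space, and let $\gamma_f(x)=f(x)$. We take $P_0$ centered with finite support, $\mathcal P=\{P\le2P_0\}$ and $t=1$. Then

$$V(P,0)=\|\theta_P\|,\qquad\text{where }\|\theta\|=\|P_0(\theta X)\|_E .$$

By the central limit theorem, the expected Rademacher average of the class is asymptotic to $w/\sqrt n$.

Consider centered Gaussian vectors $\Gamma$ in $\{\theta:P_0\theta=0\}$. Then $w$ is the largest value of $\mathbb E\|\Gamma\|$ when the covariance has operator norm at most one. Let $w_2$ be the largest value when the covariance has *Hilbert–Schmidt* norm at most one.

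**Theorem 8.** *(a) The space $E$ has finite cotype if and only if*

$$\lim_{\eta\downarrow0}\ \sup\Big\{\frac{\sqrt n\,\omega_n(0)}{w}:\ n\ge1,\ P_0\text{ as above with }0<\tau\le\eta w\Big\}=0 .$$

*(b) If $E$ has cotype 2 with constant $K$, then*

$$\tfrac18\,w_2\le\sqrt n\,\omega_n(0)\le\sqrt2\,K\,w_2 .$$

*The upper bound holds for all $n$, and the lower bound for all $n$ beyond a threshold depending on $P_0$.*

*Proof.* (a) If $E$ has cotype $q$, Theorem 7 bounds the ratio by $CK\eta^{1/q}$ for $\eta\le1$.

Suppose that $E$ has no finite cotype. By the Maurey–Pisier theorem [16], for every $m\ge2$ there are $x_1,\dots,x_m\in E$ with

$$\max_j|a_j|\le\Big\|\sum_ja_jx_j\Big\|_E\le2\max_j|a_j|\qquad\text{for all }a\in\mathbb R^m .$$

Let $P_0$ be the law of $\sum_j\sigma_jx_j$. Then $\tau\le2$ and $c\sqrt{\log m}\le w\le2\sqrt{2\log(2m)}$. For $n\ge\log m$, take the uniform prior on $\theta_j=\sigma_j\sqrt{(\log m)/n}$, $j=1,\dots,m$. It has $M_n\le2$, so $\sqrt n\,\omega_n(0)\ge\sqrt{\log m}\ge w/4$. Yet $\tau/w\to0$ as $m\to\infty$.

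(b) Let $\pi$ be hidden, with $\Theta$ as in the proof of Theorem 7, and let $\Sigma=\mathbb E\,\Theta\otimes\Theta$. By (3), all moments of $\langle\Theta_1,\Theta_2\rangle$ are nonnegative. Hence

$$\|\Sigma\|_{\rm HS}^2=\mathbb E\langle\Theta_1,\Theta_2\rangle^2\le2(e-1)<4 .$$

The cotype condition gives

$$\sqrt n\min_{P\in\operatorname{supp}\pi}\|\theta_P\|\le K\,\mathbb E\Big\|k^{-1/2}\sum_{i\le k}\sigma_i\Theta_i\Big\| .$$

As $k\to\infty$, the expectation tends to the expected seminorm of a Gaussian vector with covariance $\Sigma$. That is at most $\sqrt2\,w_2$.

For the lower bound, let $\Gamma$ attain $w_2$, with covariance eigenvalues $\lambda_i$, and let $\Gamma'$ be an independent copy. Then

$$\mathbb E\exp(\langle\Gamma,\Gamma'\rangle/2)=\prod_i(1-\lambda_i^2/4)^{-1/2}\le(3/4)^{-1/2}<e .$$

Let $\bar\Gamma$ be the conditional expectation of $\Gamma$ given a finite partition, fine enough that $\mathbb E\|\bar\Gamma\|\ge w_2/\sqrt2$. By Jensen's inequality, the exponential moment bound also holds for $\bar\Gamma$. For large $n$, the function $\theta=\bar\Gamma/\sqrt{2n}$ is bounded by one. It then defines a hidden prior with $\mathbb E\|\theta\|\ge w_2/(2\sqrt n)$. Apply Elementary lemma 5. ∎

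For instance, let $E=\ell_1$ and let $P_0$ give mass $p_j/2$ to each of $\pm e_j$. By Hölder's inequality, $w_2=\sqrt{2/\pi}\,(\sum_jp_j^{2/3})^{3/4}$. This is the functional found in [9] for testing in total variation. Part (b) gives its counterpart, for large $n$, in every space of cotype 2.
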